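# Learning Infinite Topic Hierarchies: Identifiability and Posterior Contraction for the Nested Chinese Restaurant Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The nested Chinese restaurant process topic model places topics on a tree of infinite depth and infinite degree. Over a finite vocabulary, the topics along a typical path are dense in the simplex, so neither linear independence nor the geometry of supports can reveal the tree. We prove that the whole hierarchy, including topics, edges and path probabilities, is nevertheless identifiable on a set of prior probability one, for every vocabulary of at least three words. The posterior is consistent exactly when the document length diverges. With $m$ documents whose length is any positive power of $m$, every topic at every depth is learned at the rate $m^{-1/2+o(1)}$. In contrast, under standard GEM level allocations and polynomial document lengths, no path probability can be learned at any polynomial rate.

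## 1 Introduction

Hierarchical latent Dirichlet allocation, built on the nested Chinese restaurant process (nCRP), is the standard Bayesian nonparametric model for arranging topics from general to specific (Blei et al., 2010). Each document follows a path down an infinite tree and mixes the topics that it meets. The model is fitted in order to read off this tree, which presupposes that the data determine it.

Chakraborty, Lei and Nguyen (2024) raised this identifiability question and answered it for a finite analogue, the tree-directed topic model. There each path spans a polytope, and the polytopes can be told apart because their affine hulls differ. For a known tree of depth $J$, Dirichlet parameter $\alpha$, and $m$ documents of length $n$, they bound the contraction rate for the union of the polytopes by
$$\big[\log(m\vee n)(1/m+1/n)\big]^{1/(2[(1\vee\alpha)J-1])}.$$

Neither result carries over to the nCRP. The exponent vanishes as $J\to\infty$, and the topics on almost every path have the whole vocabulary simplex as their closed convex hull. The model is thus a mixture of uncountably many components with a common support.

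We recover the hierarchy from the singularities of the distribution of word frequencies. Each topic produces a singularity whose order gives its depth. The dependence of its amplitude on direction gives its ancestors. Our contributions are as follows.

1. The infinite hierarchy is identifiable on an explicit set of prior probability one, even when the hyperparameters are unknown.
2. The posterior is consistent for the whole hierarchy if the document length diverges, and for no topic if it stays bounded.
3. Each topic is learned at a nearly parametric rate, with an exponent that does not depend on its depth or on the vocabulary size.
4. Under standard GEM allocations, the path probabilities are learned more slowly than any power of the corpus size.

To our knowledge, these are the first identifiability and recovery theorems for the infinite model.

Section 2 reviews earlier work and the tools we use. Section 3 describes the model and its singularities. Sections 4 and 5 treat identifiability and contraction, and Section 6 concludes. The appendices contain the proofs.

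**Notations.** We write $\Delta=\Delta^{V-1}$ for the vocabulary simplex, $e_j$ for its vertices, and $\mathrm i=\sqrt{-1}$. Complex powers are principal. Positive constants $C,c$ may change between occurrences. Throughout, $V\ge3$.

## 2 Preliminaries

### 2.1 Earlier work

For latent Dirichlet allocation with finitely many topics, identifiability and rates have been obtained through tensor decompositions (Anandkumar et al., 2012), polytope geometry (Nguyen, 2015), and a correspondence with mixtures of product distributions (Do et al., 2025). Chakraborty and Nguyen (2026) identify nonparametric mixture components that lie on distinct low-dimensional affine spaces, and obtain parametric rates for finite mixtures of noisy polytopes. Nguyen (2016) studies the base measure of a hierarchical Dirichlet process, with bounds slower than polynomial when it has infinitely many atoms. That model has no tree among its atoms.

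Several devices below are borrowed. Passing from identifiability to consistency is the argument of Doob (1949). The identities (B.1) are standard beta–gamma algebra, of the kind underlying the theory of Dirichlet means (Cifarelli and Regazzini, 1990). Locating a singularity by the zero of a linear functional comes from change-point estimation (Goldenshluger et al., 2006). The bias correction is that of Butzer (1953). The lower bound uses moment matching by duality, as in Lepski et al. (1999).

### 2.2 Classical facts

**(F1)** (Erdélyi, 1956.) Let $a>0$, and let $g\in C^\infty[0,\infty)$ vanish on $[1,\infty)$. For every integer $K\ge1$ and real $z\ne0$,
$$\int_0^\infty w^{a-1}g(w)e^{-\mathrm izw}dw=\sum_{k<K}\frac{\Gamma(a+k)}{k!}g^{(k)}(0)(\mathrm iz)^{-a-k}+O\big(\|g\|_{C^{K'}}|z|^{-a-K}\big).$$
Here $K'$ and the implied constant depend only on $a$ and $K$. To see this uniformity, subtract from $g$ the product of $e^{-w}$ and a Taylor polynomial of $e^wg$, and integrate the difference by parts.

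**(F2)** (Duren, 1970, Theorem 2.2.) A nonzero function in the Hardy space $H^1$ of the disc has finite, nonzero nontangential limits almost everywhere.

**(F3)** A function has *approximate limit* $\ell$ at a point if it tends to $\ell$ along a set of Lebesgue density one there. A finite measurable function equals its approximate limit almost everywhere.

**(F4)** (Markov's inequality; Wilhelmsen, 1974.) A polynomial $Q$ of degree at most $K$ on $\Delta$ satisfies $\|\nabla Q\|_\infty\le CK^2\|Q\|_\infty$.

## 3 Infinite Tree-Directed Topic Models

### 3.1 Model formulation

Nodes are finite strings of positive integers. The root is $\emptyset$, the children of $v$ are $v1,v2,\dots$, and $|v|$ is the level of $v$. We write $u\prec v$ if $u$ is a strict ancestor of $v$. A path is a sequence $\xi=(\xi_0,\xi_1,\dots)$ descending from the root, and $[v]$ is the set of paths through $v$.

A *hierarchy* $\omega=(\theta,\pi,a,b)$ consists of topics $\theta_v\in\Delta$, a probability measure $\pi$ on paths, and numbers $a,b>0$. Write $\pi(v)=\pi([v])$. To remove label switching, we require $\pi(v1)>\pi(v2)>\dots>0$ for every $v$.

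A document draws $\xi\sim\pi$ and independent $U_0,U_1,\ldots\sim\mathrm{Beta}(b,a)$, and forms
$$\eta=\sum_{l\ge0}(1-U_l)\,U_0\cdots U_{l-1}\,\theta_{\xi_l}. \tag{1}$$
Its $n$ words are then i.i.d. $\mathrm{Cat}(\eta)$. Let $G_\omega$ be the law of $\eta$, and $P_{n,\omega}$ the law of the document. The weights in (1) are the two-parameter GEM allocation of Blei et al. (2010). The standard GEM is the case $a=1$.

The *nCRP prior* $\Pi$ is defined as follows. The hyperparameters $a,b,\gamma>0$ and $\alpha\in(0,\infty)^V$ are fixed or have an arbitrary joint distribution. Given them, the topics are i.i.d. $\mathrm{Dir}(\alpha)$. Independently of the topics,
$$\frac{\pi(vi)}{\pi(v)}=B_{vi}\prod_{k<i}(1-B_{vk}),\qquad B_u\ \text{i.i.d. }\mathrm{Beta}(1,\gamma). \tag{2}$$
Finally, siblings are ranked by probability. Integrating out $\pi$ gives the nested restaurant scheme. After ranking, the topics are still i.i.d. and independent of $\pi$, and the vectors $(\pi(vi)/\pi(v))_i$ are i.i.d. Poisson–Dirichlet.

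### 3.2 Model's geometry

Fix a direction $y\in\mathbb R^V$, and put
$$x_v=\langle y,\theta_v\rangle,\qquad \chi(t)=\int e^{\mathrm it\langle y,\eta\rangle}dG_\omega(\eta),\qquad s_v=b+a|v|.$$
For a bounded real sequence $\mathbf x=(x_0,x_1,\dots)$, define $Y(\mathbf x)$ by (1) with $x_l$ in place of $\theta_{\xi_l}$. Let
$$\kappa(\mathbf x)=\lim_{t\to\infty}t^b\,\mathbb Ee^{\mathrm it(Y(\mathbf x)-x_0)},\qquad \kappa_l(\xi)=\kappa(x_{\xi_l},x_{\xi_{l+1}},\dots).$$
The *amplitude* of $v$ is
$$A_v(y)=\frac1{\pi(v)}\int_{[v]}\kappa_{|v|}\,d\pi .$$
A limit or integral that does not exist is set to zero. The amplitude depends only on the subtree rooted at $v$.

Let $\delta(w,v)$ be the minimum of $1$ and the distances $|x_u-x_{u'}|$ between distinct nodes of $\{u:u\preceq w\}\cup\{v\}$. We call $y$ *separating* if
$$\sum_{|w|=L}\pi(w)\,\delta(w,v)^{-N}<\infty\qquad\text{for all }v,L,N. \tag{3}$$
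This forces the $x_v$ to be distinct. They may still be dense, provided that near coincidences carry little probability.

**Proposition 1.** *If $y$ is separating, there are coefficients $c_{v,k}$, $k=0,1,\dots$, such that for every $M$ and $t\ge1$,*
$$\chi(t)=\sum_{v,k:\ s_v+k<M}c_{v,k}\,e^{\mathrm itx_v}\,t^{-s_v-k}+O(t^{-M}). \tag{4}$$
*For all $v$, $M$ and $N\ge0$,*
$$\sum_{u\ne v,\ s_u+k<M}|c_{u,k}|\,|x_u-x_v|^{-N}<\infty. \tag{5}$$
*With $\varrho=\Gamma(a+b)/\Gamma(b)$, the leading coefficients are*
$$c_{v,0}=\pi(v)\,A_v(y)\prod_{u\prec v}\varrho\,\big(\mathrm i(x_v-x_u)\big)^{-a}. \tag{6}$$
*The coefficient of each function $e^{\mathrm itx}t^{-s}$ in (4) is determined by $\chi$.*

## 4 Identifiability

### 4.1 Regular hierarchies

For $2\le j\le V$, let $y_j(\phi)=e_1\cos\phi+e_j\sin\phi$ and $z_v^j=(\theta_{v1},\theta_{vj})$, where $\theta_{vj}$ is the probability of word $j$ under topic $v$. Call a direction $y$ *admissible* if it is separating and $A_v(y)\ne0$ for all $v$.

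**Definition 1.** A hierarchy is *regular* if the following hold for each $j$.

- **(A1)** The directions $e_1,\dots,e_V$ are admissible, and so is $y_j(\phi)$ for almost every $\phi$.
- **(A2)** No three of the points $z_v^j$ are collinear. Whenever $|u|<|v|$, the function $\phi\mapsto A_v(y_j(\phi))$ has a finite nonzero approximate limit at the angle $\phi_{uv}\in[0,\pi)$ where $x_u=x_v$.
- **(A3)** In the direction $e_1$,
$$\sup_l\int|\kappa_l|^2d\pi<\infty,\qquad \lim_{\epsilon\downarrow0}\ \limsup_{l\to\infty}\ \pi\{\xi:|A_{\xi_l}|<\epsilon\}=0.$$

### 4.2 Identifiability theorem

**Theorem 1.**

*(a) For regular $\omega,\omega'$, the following are equivalent: $P_{n,\omega}=P_{n,\omega'}$ for all $n$; $G_\omega=G_{\omega'}$; $\omega=\omega'$.*

*(b) $\Pi$-almost every hierarchy is regular.*

*Proof sketch.* The frequencies in (4) are the projected topics. The first order at which a frequency appears gives its level. By (6), $|c_{v,0}|$ blows up at the angle $\phi_{uv}$ exactly when $u$ is an ancestor of $v$. This recovers the tree and its topics.

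The path probabilities are harder, because (6) reveals only $\pi(v)A_v$, and $A_v$ involves all the unknown probabilities below $v$. A martingale argument shows that this infinite system has only one regular solution. The full proof is in Appendix B.

**Remark 1.**

1. The proof shows that the joint law of the frequencies of just two words determines $a$, $b$ and the entire weighted tree.
2. Some exceptional set is necessary. Take $a=b$, put $\theta$ at the root, and put $\theta'$ at every other node. Exchanging $\theta$ and $\theta'$ leaves $G_\omega$ unchanged.
3. No inverse bound holds over all hierarchies. Approximate the law of the part of (1) below the root by a discrete law with small atoms. Give each atom to one child of the root and to all its descendants. This produces $\omega'$ with $G_{\omega'}\to G_\omega$ weakly, although $\pi'(1)\to0$.

## 5 Posterior Contraction Rates

Let $\mathbf X$ consist of the first $n_m$ words of the first $m$ documents of an infinite array, where $n_m$ is nondecreasing. Write $\mathbb P$ for the joint law of $\omega\sim\Pi$ and the array. Thus "$\mathbb P$-almost surely" means almost surely under $\omega$, for $\Pi$-almost every true hierarchy $\omega$. A draw from the posterior is denoted by $\omega'$.

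### 5.1 Consistency

**Theorem 2.** *The following hold $\mathbb P$-almost surely.*

*(a) If $n_m\to\infty$, however slowly, the posterior converges weakly to $\delta_\omega$ in the product topology on $(a,b,(\theta_v,\pi(v))_v)$.*

*(b) If $n_m$ is bounded, the posterior of each $\theta_v$ converges weakly to a law with a density on $\Delta$.*

Chakraborty et al. (2024) conjectured that a fixed document length suffices for finite trees. By part (b), no fixed length suffices in the nCRP, even for the root topic.

### 5.2 Topic estimation

Put $d_v(\omega,\omega')=\|\theta_v-\theta_v'\|+|s_v-s_v'|$. Let $N_{j,k}$ be the count of word $j$ among the first $k$ words of a document, and define
$$D_n(\omega,\omega')=\max_{j\le V,\ k\le n,\ r}\big|P_{n,\omega}(N_{j,k}\le r)-P_{n,\omega'}(N_{j,k}\le r)\big|.$$
This is at most $d_{\sf TV}(P_{n,\omega},P_{n,\omega'})$.

**Theorem 3 (inverse bound).** *For each node $v$ and integer $M$, there is a finite Borel function $H=H_{v,M}$ on regular hierarchies with the following property. Let $\omega$ be regular, $M\ge s_v+4$ and $H_0\ge H(\omega)$. There are $C,\epsilon_0>0$ such that every regular $\omega'$ with $H(\omega')\le H_0$ and $d_v(\omega,\omega')\le\epsilon_0$ satisfies*
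$$d_v(\omega,\omega')\le C\,T^{s_v+1}\big(D_n(\omega,\omega')+T^{-M}\big)\qquad\text{for all }n\text{ and }1\le T\le n^{1/3}. \tag{7}$$

Since $M$ is arbitrary, $T$ can be an arbitrarily small power of $m$. This is why the depth of $v$ disappears from the exponent of the rate.

**Theorem 4.**

*(a) Suppose $n_m\ge m^c$ for some $c>0$. Then $\mathbb P$-almost surely, for every node $v$ and every $\epsilon>0$,*
$$\Pi\Big(\|\theta_v'-\theta_v\|+|a'-a|+|b'-b|>m^{-1/2+\epsilon}\ \Big|\ \mathbf X\Big)\to0 .$$

*(b) If $r_m=o((mn_m)^{-1/2})$, every estimator satisfies $\mathbb P(\|\hat\theta-\theta_v\|\le r_m)\to0$.*

As $c$ can be arbitrarily small, the exponent $1/2$ in (a) cannot be improved under its hypothesis.

### 5.3 Path probability estimation

**Theorem 5.** *Suppose that $a$ is a positive integer, as in the standard GEM, and that $n_m\le m^C$ for some $C$. For every $v\ne\emptyset$, every $\epsilon>0$ and every possibly randomized estimator $\hat\pi$,*
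$$\mathbb P\big(|\hat\pi-\pi(v)|\le m^{-\epsilon}\big)\to0 .$$
*In particular, $\Pi(|\pi'(v)-\pi(v)|\le m^{-\epsilon}\mid\mathbf X)\to0$ in $\mathbb P$-probability.*

*Proof sketch.* A signed combination of deep subtrees below $v$ can imitate a smooth density very accurately. So can one below a sibling of $v$. Their difference transfers probability between the two siblings while barely changing the law of a document. The transfer is small enough to leave the prior almost invariant. The full proof is in Appendix C.4.

**Remark 2.**

1. Under the hypotheses of both Theorems 4 and 5, the content of the most popular first-level topic is learned at a nearly parametric rate. The proportion of documents that use it is learned consistently, but more slowly than every power of $m$.
2. Our contraction results hold for almost every truth, with constants depending on the truth and the node. The finite-tree bound of Chakraborty et al. (2024) is slower, but holds at every point of the support of their prior.

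## 6 Conclusion

The infinite hierarchy of the nCRP topic model is almost surely determined by the distribution of its documents, and the exact posterior recovers it. Topics and path probabilities are recovered at very different speeds, which matters when a fitted tree is interpreted.

We have not settled the case $V=2$, the exact rate for path probabilities, or whether Theorem 5 holds for noninteger $a$. Our results also say nothing about the mixing time of posterior samplers.

# Appendices

Throughout, $U\sim\mathrm{Beta}(b,a)$.

## A Proofs in Section 3

Fix $M>b$ with $M-b\notin\mathbb Z$, and let $\delta\in(0,1]$. A quantity is *tame* if it is bounded by $C\delta^{-N}$, where $C,N$ depend only on $a,b,M$ and the order of any derivative involved. Fix a smooth function $\zeta$ equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. We use three classes of functions on $[0,\infty)$.

- A *remainder* is a measurable $r$ with $\sup_t(1+t)^M|r(t)|$ tame.
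- A *symbol of order $s\ge0$* is a smooth $\sigma$ that vanishes on $[0,1/2]$ and has $\sup_tt^{s+k}|\sigma^{(k)}(t)|$ tame for each $k$.
- A *power sum of order $s$* is a symbol $\zeta(t)\sum_{0\le k<M}c_kt^{-s-k}$ with tame coefficients. Its leading coefficient $c_0$ may vanish.

Let $\mathcal Kf(t)=\mathbb Ef(Ut)$.

**Lemma A.1.**

*(i) If $r$ is a remainder, then $\mathcal Kr$ is a power sum of order $b$ plus a remainder.*

*(ii) If $\sigma$ is a symbol of order $s$ and $|\lambda|\ge\delta/2$, then*
$$\mathcal K(e^{\mathrm i\lambda\cdot}\sigma)(t)=e^{\mathrm i\lambda t}\sigma^\sharp(t)+\text{power sum of order }b+\text{remainder},$$
*where $\sigma^\sharp$ is a symbol of order $s+a$. If $\sigma$ is a power sum with leading coefficient $c_0$, then $\sigma^\sharp$ can be taken to be a power sum with leading coefficient $\varrho(\mathrm i\lambda)^{-a}c_0$.*

*Proof.* All terms are tame on $[0,1]$, so assume $t\ge1$. Let $q$ be the density of $U$, and let $K=\lceil M-b\rceil$.

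(i) The region $u\ge1/2$ contributes a remainder. On $(0,1/2]$, write $q(u)=\sum_{k<K}q_ku^{b-1+k}+O(u^{b-1+K})$. For $k<K$ we have $b+k<M$, so
$$\int_0^{1/2}u^{b-1+k}r(ut)\,du=t^{-b-k}\int_0^\infty w^{b-1+k}r(w)\,dw+O(t^{-M}).$$
The error in the expansion of $q$ contributes $O(t^{-M})$, because $b+K>M$. All constants are tame.

(ii) Use a smooth partition of unity to write $q(u)=u^{b-1}h_0(u)+(1-u)^{a-1}h_1(1-u)$, with $h_0,h_1$ smooth and supported in $[0,2/3]$.

After $R>b+K$ integrations by parts, the first piece contributes
$$t^{-b}(\mathrm i/\lambda)^R\int e^{\mathrm i\lambda w}\,\partial_w^R\big[\sigma(w)w^{b-1}h_0(w/t)\big]dw .$$
Write $h_0(u)=\sum_{k<K}h_{0k}u^k+u^K\tilde h(u)$. Each function $u^j\tilde h^{(j)}(u)$ is bounded on $[0,\infty)$. After substitution, every integral converges absolutely and is tame. We obtain a power sum of order $b$ and a tame multiple of $t^{-b-K}$, which is a remainder.

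The second piece contributes
$$e^{\mathrm i\lambda t}\int w^{a-1}g_t(w)e^{-\mathrm i\lambda tw}dw,\qquad g_t(w)=h_1(w)\,\sigma(t(1-w)).$$
The derivatives of $g_t$ are tame, uniformly in $t$. Apply (F1) with $\lceil M\rceil$ terms, so that the error is a remainder. Each $g_t^{(k)}(0)$ is a fixed linear combination of the functions $t^j\sigma^{(j)}(t)$, $j\le k$. Hence the main terms form a symbol of order $s+a$. If $\sigma$ is a power sum, they form a power sum up to a remainder. The leading coefficient follows from $\Gamma(a)h_1(0)=\varrho$. ∎

The next lemma is uniform in everything below a fixed level. This is what allows infinite depth.

**Lemma A.2.** *Let $p=\lceil M/a\rceil$ and $L=3p$. Suppose that $x_0,\dots,x_{L-1}$ are pairwise at distance at least $\delta$. Then*
$$\mathbb Ee^{\mathrm itY(\mathbf x)}=\sum_{l<L}e^{\mathrm itx_l}P_l(t)+\text{remainder},$$
*where $P_l$ is a power sum of order $b+al$. For $l\le p$, the limit $\kappa(x_l,x_{l+1},\dots)$ exists, and the leading coefficient of $P_l$ is*
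$$\kappa(x_l,x_{l+1},\dots)\prod_{j<l}\varrho\,(\mathrm i(x_l-x_j))^{-a}.$$

*Proof.* Let $\chi_j$ be the characteristic function of $Y_j=Y(x_j,x_{j+1},\dots)$. Since $Y_j=(1-U_j)x_j+U_jY_{j+1}$,
$$\chi_j(t)=e^{\mathrm itx_j}\,\mathcal K(e^{-\mathrm ix_j\cdot}\chi_{j+1})(t). \tag{A.1}$$
Condition on $Y_L=z$, so that $\chi_L(t)=e^{\mathrm itz}\zeta(t)+\text{remainder}$. Apply (A.1) for $j=L-1,\dots,0$.

By Lemma A.1, step $j$ creates a power sum of order $b$ at frequency $x_j$. It raises by $a$ the order of the power sum at each frequency $x_l$ with $l>j$, and multiplies its leading coefficient by $\varrho(\mathrm i(x_l-x_j))^{-a}$.

It remains to follow the term $e^{\mathrm itz}\sigma(t)$. At most one index $j^*$ satisfies $|x_{j^*}-z|<\delta/2$. At that step the term becomes
$$\mathbb E\big[e^{\mathrm itz'}\sigma(Ut)\big],\qquad z'=(1-U)x_{j^*}+Uz.$$
Here $\sigma(U\cdot)$ is a symbol of order $0$, uniformly in $U$. Also $z'$ is at distance at least $\delta/2$ from every other $x_j$. We condition on this $U$ and continue.

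At every other step, Lemma A.1(ii) raises the order of this term by $a$. The first $2p$ steps contain $p$ consecutive steps different from $j^*$. After those steps the term has order at least $M$, and we absorb it into the remainder.

Averaging over the conditioned variables preserves power sums and remainders. For each $l\le p$ we have thus expanded $\chi_l$, and its only term of order $b$ has frequency $x_l$. The coefficient of that term is therefore $\kappa(x_l,x_{l+1},\dots)$. The remaining $l$ steps supply the stated product. ∎

**Proof of Proposition 1.** It suffices to treat $M>b$ with $M-b\notin\mathbb Z$. Apply Lemma A.2 to every path, with $\delta=\delta(\xi_L,v)$, and integrate against $\pi$. Condition (3) makes all tame quantities integrable, which gives (4) and (6). It also gives
$$|c_{u,k}|\le C\sum_{w\succeq u,\ |w|=L}\pi(w)\,\delta(w,v)^{-N'}.$$
Each such $w$ has $L$ strict ancestors, and $|x_u-x_v|\ge\delta(w,v)$ when $v\ne u\preceq w$. This proves (5).

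For uniqueness, subtract two absolutely summable expansions of $\chi$, possibly with different $(a,b)$. Only finitely many orders occur below $M$. If some coefficient survives, take the smallest order at which one does. At that order we get $\sum_xc_xe^{\mathrm itx}\to0$ as $t\to\infty$, with $\sum|c_x|<\infty$. Multiplying by $e^{-\mathrm itx}$ and averaging over $t\in[0,T]$ as $T\to\infty$ gives $c_x=0$ for every $x$, a contradiction. In particular, the coefficients do not depend on $M$. ∎

## B Proofs in Section 4

### B.1 Proof of Theorem 1(a)

The law $P_{n,\omega}$ is equivalent to the moments of $G_\omega$ up to order $n$, and moments determine a law on $\Delta$. So it suffices to show that $G_\omega=G_{\omega'}$ implies $\omega=\omega'$. Fix $j\ge2$ and write $z_v=z_v^j$.

**Step 1: topics and levels.** In an admissible direction, the frequencies occurring in (4) are exactly the $x_v$, and $x_v$ first occurs at order $b+a|v|$. Hence $(a,b)=(a',b')$. Moreover, for each $l$, the sets $\{z_v:|v|=l\}$ and $\{z'_v:|v|=l\}$ have the same projection at almost every angle.

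Almost every projection is injective on the countable union of these sets, so the sets are equal. There is therefore a level-preserving bijection $\iota$ of the nodes with $z'_{\iota v}=z_v$. Also $c'_{\iota v,0}=c_{v,0}$ at almost every angle and in the direction $e_1$.

**Step 2: edges.** Let $|u|<|v|$. By (6) and (A2), the approximate limit of $|c_{v,0}|$ at $\phi_{uv}$ is infinite if $u\prec v$. Otherwise it is finite, because non-collinearity keeps every factor of the product finite. The same criterion applies to $(\iota u,\iota v)$ at the same angle. Thus $\iota$ is a tree automorphism. Relabel $\omega'$ by $\iota$.

**Step 3: path probabilities.** Work in the direction $e_1$. The functions $\kappa_l$ are now the same for both hierarchies. By (6), for $|v|=l$,
$$\int_{[v]}\kappa_l\,d\pi=\int_{[v]}\kappa_l\,d\pi'=\pi(v)A_v .$$
Let $S=(\pi+\pi')/2$ and $h=d\pi/dS\in[0,2]$. Let $h_l=\pi(v)/S(v)$ on $[v]$ for $|v|=l$. This bounded martingale converges to $h$ in $L^2(S)$.

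The last display gives $\int_{[v]}\kappa_l\,dS=\pi(v)A_v$, and so
$$(1-h_l)\,\pi(v)A_v=\int_{[v]}\kappa_l\,(h-h_l)\,dS .$$
Take absolute values and sum over $|v|=l$. By the first part of (A3), applied to both hierarchies,
$$\int|1-h_l|\,|A_{\xi_l}|\,d\pi\le\|\kappa_l\|_{L^2(S)}\|h-h_l\|_{L^2(S)}\to0 .$$
The second part of (A3) now gives $h_l\to1$ in $\pi$-probability. Hence $\pi\{h=1\}=1$. The probability measures $\pi$ and $\pi'$ agree on $\{h=1\}$, so $\pi=\pi'$.

Siblings were strictly ranked in both hierarchies, so $\iota$ is the identity. Since $j$ was arbitrary, all coordinates of all topics agree. ∎

### B.2 A moment bound

Condition on the hyperparameters. Fix $y$ that is not a multiple of $(1,\dots,1)$. A Dirichlet density belongs to $L^p$ for some $p>1$. By Hölder's inequality, $X=\langle y,\theta\rangle$ therefore satisfies
$$\sup_x\mathbb P(|X-x|\le r)\le Cr^c. \tag{B.0}$$
It also has a density.

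For complex $p,q$ with nonnegative real parts,
$$\begin{aligned}\mathbb E\big(1+(1-U)p+Uq\big)^{-a-b}&=(1+p)^{-a}(1+q)^{-b},\\ \mathbb E\big(1+(1-U)p+Uq\big)^{-b}&=\mathbb E\big[(1+Up)^{-a}(1+Uq)^{-b}\big].\end{aligned} \tag{B.1}$$
Indeed, $(1+p)^{-c}=\mathbb Ee^{-p\Gamma_c}$ for a gamma variable $\Gamma_c$ of shape $c$, and $\Gamma_{a+b}\cdot(1-U,U)$ is a pair of independent gamma variables of shapes $a,b$. This gives the first identity. Its case $p=0$ reads $(1+q)^{-b}=\mathbb E(1+U'q)^{-a-b}$, with $U'$ an independent copy of $U$. Inserting this and applying the first identity again gives the second.

**Lemma B.1.** *Let $x_0,x_1,\dots$ be i.i.d. copies of $X$. For real $x$, put*
$$\psi_j(\tau,x)=\mathbb E\big[(1-\mathrm i\tau(Y_j-x))^{-b}\mid\mathbf x\big].$$
*Then $\|\psi_j(\tau,x)\|_{L^4}\le C\tau^{-b}$ for all $\tau>0$, uniformly in $x$. Almost surely,*
$$\kappa(\mathbf x)=\frac{\Gamma(a+b)}{\Gamma(a)}\lim_{\tau\to\infty}\tau^b\psi_1(\tau,x_0). \tag{B.2}$$
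*Consequently $\mathbb E|\kappa(\mathbf x)|^4<\infty$.*

*Proof.* By (B.1),
$$\psi_j(\tau,x)=\mathbb E_U\big[(1-\mathrm i\tau U(x_j-x))^{-a}\,\psi_{j+1}(\tau U,x)\big].$$
Splitting at $|X-x|=\tau^{-1/2}$ and using (B.0) gives $\|(1-\mathrm i\tau(X-x))^{-a}\|_{L^4}\le C(1+\tau)^{-c}$. We may assume $b/c\notin\mathbb Z$.

The function $\Phi(\tau)=\|\psi_j(\tau,x)\|_{L^4}\le1$ does not depend on $j$. By independence and Minkowski's inequality,
$$\Phi(\tau)\le C\,\mathbb E\big[(1+\tau U)^{-c}\,\Phi(\tau U)\big].$$
For $s\ne b$ we have $\mathbb E(1+\tau U)^{-s}\le C(1+\tau)^{-\min(s,b)}$. Iterating $\lceil b/c\rceil$ times proves the bound on $\psi_j$.

The first identity in (B.1), with $p=0$, gives
$$\psi_1(\tau,x_0)=\mathbb E_\Gamma\big[e^{-\mathrm i\tau\Gamma_{a+b}x_0}\chi_0(\tau\Gamma_{a+b})\big].$$
By Lemma A.2, $t^b\chi_0(t)$ is almost surely bounded. Since $\mathbb E\Gamma_{a+b}^{-b}=\Gamma(a)/\Gamma(a+b)$, dominated convergence gives (B.2). The last claim follows from Fatou's lemma, because $x_0$ is independent of the function $\psi_1$. ∎

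### B.3 Proof of Theorem 1(b)

**Separation.** Fix $y$ as above, and fix $v,L,N$. By (B.0), $\sup_{|w|=L}\mathbb E\,\delta(w,v)^{-N\rho}<\infty$ for some $\rho\in(0,1)$. By (2), $\mathbb E\sum_i\pi(i)^\rho$ is a convergent geometric series. Topics are independent of $\pi$, so
$$\mathbb E\Big(\sum_{|w|=L}\pi(w)\delta(w,v)^{-N}\Big)^\rho\le C\Big(\mathbb E\sum_i\pi(i)^\rho\Big)^L<\infty .$$
Thus $y$ is almost surely separating.

**Nonzero amplitudes.** All subtrees have the same law, so it suffices to consider the root. Let $Y'=Y(x_{\xi_1},x_{\xi_2},\dots)$ with $\xi\sim\pi$, and set
$$f(z)=\mathbb E\big[(z-\mathrm iY')^{-b}\mid\omega\big],\qquad \operatorname{Re}z>0 .$$
The proof of (B.2), applied to $\chi$ with Proposition 1 in place of Lemma A.2, gives
$$A_\emptyset(y)=\frac{\Gamma(a+b)}{\Gamma(a)}\lim_{\epsilon\downarrow0}f(\epsilon+\mathrm ix_\emptyset).$$
The function $f$ is holomorphic. It is not identically zero, because $z^bf(z)\to1$ as $z\to+\infty$.

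Under the prior, the topics along a $\pi$-random path are i.i.d. Lemma B.1 therefore gives $\sup_z\mathbb E|f(z)|<\infty$. Transfer $f$ to the unit disc by a Möbius map. Its circular $L^1$ means increase with the radius, so monotone convergence shows that it lies in $H^1$ almost surely. By (F2), its boundary values are nonzero almost everywhere. Since $x_\emptyset$ has a density and is independent of $f$, we get $A_\emptyset(y)\ne0$ almost surely.

Because $V\ge3$, none of the directions in (A1) is a multiple of $(1,\dots,1)$. Fubini's theorem now gives (A1).

**Condition (A2).** The points $z_v^j$ are independent and, since $V\ge3$, have planar densities. So almost surely no three are collinear. By (A1) and (F3), $\phi\mapsto A_v(y_j(\phi))$ has a finite nonzero approximate limit outside a null set of angles. This null set depends only on the subtree at $v$. If $|u|<|v|$, then $\theta_u$ is independent of that subtree. Hence $\phi_{uv}$ has a conditional density and avoids the null set almost surely.

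**Condition (A3).** Let $Z_v$ be a fixed square-integrable function of the subtree at $v$. The variables $(Z_v)_{|v|=l}$ are i.i.d. and independent of $(\pi(v))_{|v|=l}$. Therefore
$$\operatorname{Var}\sum_{|v|=l}\pi(v)Z_v=\operatorname{Var}(Z_\emptyset)\,\mathbb E\sum_{|v|=l}\pi(v)^2=\frac{\operatorname{Var}(Z_\emptyset)}{(1+\gamma)^l},$$
and the sum converges almost surely to $\mathbb EZ_\emptyset$.

Apply this to $Z_v=\pi(v)^{-1}\int_{[v]}|\kappa_{|v|}|^2d\pi$, which is square-integrable by Lemma B.1. Apply it also to $Z_v=1\{|A_v|<1/k\}$ for each $k$. Since $\mathbb P(A_\emptyset=0)=0$, both parts of (A3) follow. ∎

## C Proofs in Section 5

### C.1 Proof of Theorem 2

(a) The infinite array determines each document's $\eta$, and hence $G_\omega$, by the law of large numbers. By Theorem 1, the Borel map $\omega\mapsto G_\omega$ is injective on a Borel set of prior probability one. An injective Borel map between standard Borel spaces has a Borel inverse. Thus $\omega$ is almost surely a measurable function of the array.

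Martingale convergence now gives, for each Borel set $E$,
$$\Pi(E\mid\mathbf X)\to1_E(\omega)\qquad\mathbb P\text{-almost surely}. \tag{C.1}$$
Apply this to a countable base of the topology.

(b) Eventually $n_m=n$. Let $\mu(G)\in\mathbb R^k$ list the moments of degrees $1,\dots,n$ of the first $V-1$ coordinates. The data determine $\mu(G_\omega)$ in the limit, and their law depends on $\omega$ only through it. So the posterior of $\theta_v$ converges to its conditional law given $\mu(G_\omega)$. It suffices to show that $(\theta_v,\mu(G_\omega))$ has a joint density. We may condition on the hyperparameters.

Let $Q$ be a nonzero polynomial of degree $d$ in these coordinates. Then $\int Q\,dG_\omega$ is a polynomial in $\theta_\emptyset$ whose top-degree part is $\mathbb E(1-U)^d$ times that of $Q$. It is therefore almost surely nonzero. Hence the law of $\mu(G_\omega)$ gives no mass to any affine hyperplane. If $G_i$ denotes the law generated by the subtree at child $i$, it follows that $\mu(G_1),\dots,\mu(G_{k+1})$ are almost surely affinely independent.

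Represent $(\pi(i))_i$ as the normalized ranked jumps of a gamma process. Given the total mass and the jumps of rank above $k+1$, the vector $(\pi(1),\dots,\pi(k))$ has a density. Thus $\sum_i\pi(i)\mu(G_i)$ has a density, conditionally on all topics and all the subtrees below the root.

Finally, $\mu(G_\omega)$ is the image of this vector under an affine map depending on $\theta_\emptyset$. That map is triangular, with diagonal entries $\mathbb EU^d>0$. So $\mu(G_\omega)$ has a density given $\theta_v$, as required. ∎

### C.2 Proof of Theorem 3

For each direction $e_j$, add together the following four quantities, with sums restricted to orders below $M$:

- $1/|c_{v,0}|$;
- $\sum_k|c_{v,k}|$;
- the sum in (5) with $N=M$;
- the best constant in the error term of (4).

Let $H$ be the total over $j$. It is finite on regular hierarchies.

Fix $j$. Write $x=\theta_{vj}$, $s=s_v$ and $d=|x'-x|+|s'-s|$. It suffices to prove (7) with $d$ on the left, and we may assume $d>0$.

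**Step 1: isolating a node.** For $W\in C_c^\infty(1,2)$ and $T\ge1$, insert (4) and integrate by parts $M$ times in each term with $u\ne v$. This gives
$$\int W(\tau)e^{-\mathrm iT\tau x}\chi(T\tau)\,d\tau=\sum_kc_{v,k}T^{-s-k}\int W(\tau)\tau^{-s-k}d\tau+O\big(H\|W\|_{C^M}T^{-M}\big). \tag{C.2}$$
By linear independence of the functions involved, we can choose a real $W$ with
$$\int W\tau^{-s-k}d\tau=0\quad(0\le k<M),\qquad\int W\tau^{1-s}d\tau=1,\qquad\int W\tau^{-s}\log\tau\,d\tau=-1 .$$
Put $F(r)=\int W(\tau)e^{\mathrm iT\tau(r-x)}d\tau$. Then (C.2) gives $\int F(\eta_j)\,dG_\omega=O(T^{-M})$.

Suppose $T\le d^{-1/2}$, and let $z=(s'-s)+\mathrm iT(x'-x)$. Then $d/2\le|z|\le\sqrt d$. Apply (C.2) to $\omega'$ with the window $W(\tau)e^{\mathrm iT\tau(x'-x)}$, and use
$$\tau^{s-s'}e^{\mathrm iT\tau(x'-x)}=1-(s'-s)\log\tau+\mathrm iT(x'-x)\tau+O(|z|^2).$$
The result is
$$\int F(\eta_j)\,dG_{\omega'}=c'_{v,0}\,T^{-s'}z\,\big(1+O(|z|)+O(1/T)\big)+O(T^{-M}).$$
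Hence, for $\epsilon_0$ small, $T_0$ large and $T_0\le T\le d^{-1/2}$,
$$d\le CT^{s+1}\Big(\Big|\int F(\eta_j)\,d(G_\omega-G_{\omega'})\Big|+T^{-M}\Big). \tag{C.3}$$

**Step 2: finite documents.** We have $\|F^{(i)}\|_\infty\le C_iT^i$ and $\int|F'|\le C$. Expand $F(N_{j,k}/k)$ about $\eta_j$ to order $2M-1$. The central moments of $N_{j,k}/k$ of orders $1,\dots,2M-1$ are polynomials in $1/k$ of degree below $2M$, with no constant term. The Taylor remainder has expectation $O((T^2/k)^M)$.

Choose $\lambda_1,\dots,\lambda_{2M}$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_ii^{-p}=0$ for $1\le p<2M$. Let $k_i=i\lfloor n/(2M)\rfloor$. Since $n\ge T^3\ge T_0^3$,
$$\sum_i\lambda_i\,\mathbb E\big[F(N_{j,k_i}/k_i)\mid\eta\big]=F(\eta_j)+O(T^{-M}).$$
The expectations of $F(N_{j,k_i}/k_i)$ under $\omega$ and $\omega'$ differ by at most $D_n\int|F'|$. With (C.3), this proves (7) for $T_0\le T\le d^{-1/2}$.

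If $T>d^{-1/2}$, use the bound at $d^{-1/2}$ to get $d\le CT^{s+1}D_n+Cd^{3/2}$. The last term is absorbed when $\epsilon_0$ is small. If $T<T_0$, enlarge $C$. ∎

### C.3 Proof of Theorem 4

(a) We may assume $c\le1$. Put $n=\min(n_m,m)$. Let $E_m$ be the set of hierarchies for which, for some $j$ and some $k\le n$, the distribution function of $N_{j,k}$ differs from its empirical version by more than $2\sqrt{\log m/m}$.

Hoeffding's inequality and a union bound give $\mathbb P(\omega\in E_m)\le Cm^{-6}$. This probability equals $\mathbb E\,\Pi(E_m\mid\mathbf X)$. By summability, almost surely $\omega\notin E_m$ eventually and $\Pi(E_m\mid\mathbf X)\to0$. So the posterior concentrates on $\{D_n(\omega,\omega')\le4\sqrt{\log m/m}\}$.

Apply (C.1) to the countably many sets $\{H_{v,M}\le H_0\}$ with integer $H_0$. Together with Theorem 2(a), this shows that the posterior concentrates on the set where (7) holds, for every $v$ and every $M\ge s_v+4$.

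Take $T=m^\rho$ with $0<\rho\le c/3$ and $\rho(s_v+1)<\epsilon$, and take $M\ge1/(2\rho)$. Then (7) gives $d_v=o(m^{-1/2+\epsilon})$. The claims for $a$ and $b$ follow from $b=s_\emptyset$ and $a=s_1-s_\emptyset$.

For (b), and for Theorem 5, we use the following lemma.

**Lemma C.1.** *Let $g$ be a real function of $\omega$, and let $h_m>0$. Suppose that for each fixed integer $k\ge1$ there are transformations $\omega\mapsto\tilde\omega$ with the following properties as $m\to\infty$:*

1. *the law of $\tilde\omega$ tends to the prior in total variation;*
2. *$d_{\sf TV}(P_{n_m,\omega}^{\otimes m},P_{n_m,\tilde\omega}^{\otimes m})\to0$ in probability;*
3. *$g(\tilde\omega)=g(\omega)+kh_m$ with probability tending to one.*

*Then $\mathbb P(|\hat g-g(\omega)|<h_m/2)\to0$ for every possibly randomized estimator $\hat g$.*

*Proof.* The laws of $(g(\omega),\mathbf X)$ and $(g(\omega)+kh_m,\mathbf X)$ are within $o(1)$ in total variation. So the disjoint events $\{|\hat g-g(\omega)-kh_m|<h_m/2\}$, $k=0,\dots,J$, have equal probabilities up to $o(1)$. Let $J\to\infty$. ∎

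(b) Take $h_m=3r_m$, and shift $\theta_v$ by $kh_m(e_1-e_2)$ whenever it stays in $\Delta$. Condition 1 follows from continuity of translation in $L^1$, and condition 3 holds with $g(\omega)=\theta_{v1}$.

Given a document's path and level weights, the shift changes the law of one word by at most $C(\theta_v)k^2h_m^2$ in Kullback–Leibler divergence. By convexity, the divergence between the corpus laws is at most $C(\theta_v)k^2mn_mh_m^2\to0$. Lemma C.1 applies. ∎

### C.4 Proof of Theorem 5

Condition on the hyperparameters. We use the unranked labels of (2). This is enough, because with probability arbitrarily close to one, a fixed ranked node is one of finitely many unranked nodes.

Fix $v\ne\emptyset$ and a sibling $v'$. Let $l\to\infty$, fix an integer $\beta\ge2$, and put $\Lambda=l^\beta$ and $K=\Lambda^3$. The constants $C,c$ below do not depend on $\beta$, although how large $l$ must be does. Let $u=v1^l$ be $v$ followed by $l$ ones. Every construction for $u$ is repeated for $u'=v'1^l$.

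Define
$$S_\theta f(z)=\mathbb Ef((1-U)\theta+Uz),\qquad S_u=S_{\theta_u}\cdots S_{\theta_\emptyset},$$
where the product runs along the path to $u$. For $w\succ u$, let $G_w$ be the law of $\eta$ given $\xi\in[w]$. Let $\nu_w$ be the conditional law of the sum (1) restarted below $u$. Then
$$\int f\,dG_w=\int S_uf\,d\nu_w .$$
We use the test functions $f_y(z)=(1+\langle y,z\rangle)^{-b}$, where $y\in\mathbb C^V$ has coordinates with nonnegative real parts.

**Step 1: a long path smooths.** *With probability tending to one, every $S_uf_y$ is within $l^{-c\beta l}$, uniformly on $\Delta$, of a polynomial of degree at most $K$.*

Let $\theta_{(0)},\dots,\theta_{(|u|)}$ be the topics on the path to $u$. Put $R_i=U_0\cdots U_i$ and $R=R_{|u|}$. Iterating (B.1) gives
$$S_uf_y(z)=\mathbb E\Big[(1+R\langle y,z\rangle)^{-b}\prod_i(1+R_i\langle y,\theta_{(i)}\rangle)^{-a}\Big].$$
Every factor has modulus at most one.

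With probability tending to one, each word has probability at least $3/4$ under at least $cl$ of these topics. Consider the word $j$ that maximizes $|y_j|$. The corresponding topics satisfy $|\langle y,\theta_{(i)}\rangle|\ge\|y\|_\infty/2$. Since $R_i\ge R$, the event $R\|y\|_\infty>\Lambda$ contributes at most $(2/\Lambda)^{cl}$.

On the complementary event, $p=R\langle y,z\rangle$ satisfies $\operatorname{Re}p\ge0$ and $|p|\le\Lambda$. Therefore
$$\frac{|p-\Lambda^2|}{1+\Lambda^2}\le r:=1-\frac1{4\Lambda^2}.$$
The Taylor polynomial of $(1+p)^{-b}$ at $\Lambda^2$, of degree $K$, has error at most
$$(1+\Lambda^2)^{-b}\,r^{K/2}(1-\sqrt r)^{-b}\le Ce^{-\Lambda/8}.$$
Averaging these polynomials proves the claim.

**Step 2: a smooth density can be moved down the path.** For integer $a$, $U$ has the law of a product of independent $\mathrm{Beta}(b+i,1)$ variables, $0\le i<a$. One integration by parts for each factor shows that $S_\theta$ has the left inverse
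$$L_\theta=\prod_{i<a}\Big(1+\frac{(z-\theta)\cdot\nabla}{b+i}\Big).$$
Thus $f=L_{\theta_\emptyset}\cdots L_{\theta_u}S_uf$ for smooth $f$.

Let $g$ be the probability density on $\Delta$ proportional to $\prod_jz_j^{a(|u|+1)}$. It is a polynomial of degree at most $Cl$, and $\|g\|_\infty\le l^{Cl}$. It vanishes on the boundary to high enough order that integration by parts produces no boundary terms. Hence
$$\int fg=\int(S_uf)\,g_u,\qquad g_u=L_{\theta_u}^*\cdots L_{\theta_\emptyset}^*g. \tag{C.4}$$
The formal adjoints $L^*_\theta$ do not raise degree, so (F4) gives $\|g_u\|_\infty\le l^{Cl}$. Taking $f=1$ gives $\int g_u=1$. The same $g$ serves for $u'$.

**Step 3: deep subtrees can match moments.** Let $l_1=\lceil\sqrt l\rceil$, and let $l_2$ be the least integer with $(\mathbb EU)^{l_2}\le K^{-3}$. Put
$$\mathcal W=\{ut1^{l_2}:t\in\{1,2\}^{l_1}\}.$$
We claim that, with probability tending to one, every real polynomial $Q$ of degree at most $K$ satisfies
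$$\|Q\|_\infty\le e^l\max_{w\in\mathcal W}\Big|\int Q\,d\nu_w\Big|. \tag{C.5}$$

Fix $Q$ with $\|Q\|_\infty=1$. Let $Q_t$ be obtained by applying the operators $S_\theta$ along the $l_1$ nodes below $u$ that end at $ut$. It has degree at most $K$. Inverting these operators and using (F4), we get, for large $l$,
$$\|Q_t\|_\infty\ge(CK^2)^{-al_1}\ge4e^{-l}.$$

Let $z_t$ maximize $|Q_t|$. Suppose that the $l_2$ topics after $ut$ on the way to $w=ut1^{l_2}$ all lie within $K^{-3}$ of $z_t$. Given $[w]$, the sum (1) restarted below $ut$ is then within expected distance $3K^{-3}$ of $z_t$. By (F4),
$$\Big|\int Q\,d\nu_w\Big|\ge\tfrac12\|Q_t\|_\infty\ge2e^{-l}.$$

A Dirichlet law gives mass at least $cr^C$ to every ball of radius $r\le1$ centered in $\Delta$. Given the topics down to level $|u|+l_1$, the $2^{l_1}$ events just described are independent. Each has probability at least $\exp(-C\log^2K)$. So the probability that all of them fail is at most
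$$\exp\big(-2^{\sqrt l}\,e^{-C\beta^2\log^2l}\big).$$
The unit sphere of polynomials has an $e^{-l}$-net of size at most $(3e^l)^{(K+1)^V}$. The logarithm of this size is polynomial in $l$. A union bound over the net proves (C.5).

By (C.5) and the Hahn–Banach theorem, there are real numbers $(d_w)_{w\in\mathcal W}$ with
$$\sum_w|d_w|\le l^{Cl},\qquad\sum_wd_w\int Q\,d\nu_w=\int Qg_u\quad\text{whenever }\deg Q\le K .$$
In particular $\sum_wd_w=1$. For a measurable choice, take the solution of least Euclidean norm among these. By Step 1 and (C.4),
$$\sup_y\Big|\sum_{w\in\mathcal W}d_w\int f_y\,dG_w-\int f_y\,g\Big|\le l^{(C-c\beta)l}.$$

Repeat the construction below $u'$, with node set $\mathcal W'$, and reverse the signs of its coefficients. The signed measure $\Xi=\sum_{w\in\mathcal W\cup\mathcal W'}d_wG_w$ then satisfies
$$\sup_y\Big|\int f_y\,d\Xi\Big|\le l^{(C-c\beta)l}. \tag{C.6}$$
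The coefficients depend only on the topics and on the variables $B_t$ strictly below $\mathcal W\cup\mathcal W'$.

**Step 4: the effect on documents.** Take $y_j=n(1-\lambda_j)$ with $|\lambda_j|=1$. Then
$$f_y(\eta)=(1+n)^{-b}\Big(1-\frac{n}{n+1}\langle\lambda,\eta\rangle\Big)^{-b}.$$
Its part of degree $n$ in $\lambda$ is $\langle\lambda,\eta\rangle^n$ multiplied by
$$(1+n)^{-b}\,\frac{\Gamma(b+n)}{\Gamma(b)\,n!}\Big(\frac n{n+1}\Big)^n\ge\frac cn .$$
The coefficients of $\langle\lambda,\eta\rangle^n$ are the multinomial probabilities, and there are at most $(n+1)^{V-1}$ of them. Apply Cauchy's coefficient bound together with (C.6). It follows that adding $h\Xi$ to $G_\omega$, with $|h|\le1$, changes the law of the corpus by at most
$$C\,m\,n^V\,l^{(C-c\beta)l} \tag{C.7}$$
in total variation.

**Step 5: the effect on the prior.** Consider the variables $B_t$ for which $t\ne\emptyset$ lies on a path from the root to a node of $\mathcal W\cup\mathcal W'$, or is an earlier sibling of such a node. For large $l$ there are $N\le e^l$ of them. They divide the path space into $N+1$ cells through binary splits of depth at most $2l$. Each $[w]$ with $w\in\mathcal W\cup\mathcal W'$ is a cell.

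Condition on all other variables. The $d_w$ and the conditional laws within cells are then fixed, and $G_\omega$ is linear in the cell masses. By (2), the cell masses have density
$$\prod_{\text{splits}}\gamma\,\Big(\frac{\text{mass of the second part}}{\text{mass being split}}\Big)^{\gamma-1}\frac1{\text{mass being split}}. \tag{C.8}$$
Each cell mass is a product of at most $2l$ independent factors $B_t$ or $1-B_t$, and these factors have a finite negative moment. Markov's inequality and a union bound show that all cell masses exceed $e^{-Cl}$ with probability tending to one.

Choose $C_1$, independent of $\beta$, so that $h=l^{-C_1l}$ satisfies $h\sum|d_w|\le l^{-l}$. For fixed $k$, define $\tilde\omega$ by adding $khd_w$ to the mass of each $[w]$. Outside the high-probability events above, leave $\omega$ unchanged.

On those events, this translation preserves positivity and total mass. It changes the logarithm of (C.8) by $O(kNe^{Cl}l^{-l})=o(1)$. So the law of $\tilde\omega$ tends to the prior in total variation. The translation increases $\pi(v)$ by $kh$ and replaces $G_\omega$ by $G_\omega+kh\Xi$.

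Finally, let $l$ be the largest integer for which $h\ge4m^{-\epsilon}$. Then $l^l=m^{\epsilon/C_1+o(1)}$. Since $n_m$ is at most polynomial in $m$, we can fix $\beta$ so large that (C.7) tends to zero. Lemma C.1, with $g(\omega)=\pi(v)$, proves the claim for every estimator. Taking the estimator to be a draw from the posterior gives the last statement of the theorem. ∎
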